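# The Continuous-Time Limit of Truncated-Gaussian Collision Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-aware planners often estimate a collision probability by propagating a Gaussian, truncating it at the constraints at each timestep, and matching moments. Frey, Steiner and How observed that such estimates seem to settle on wrong values as the timestep $\delta$ shrinks. This paper finds the limit for linear-Gaussian systems of order at least two, with finitely many prescribed half-space constraints on position. Suppose the initial position is known. If the nominal path is strictly safe, the estimate tends to zero, whatever the true risk. If the constraint normals span the position space and the nominal path first leaves the safe set transversally, it tends to one. For a strictly safe path with spanning normals and nondegenerate force noise, the estimate is asymptotic to $(\log\frac1\delta)^{-2/3}$ times an explicit integral over inscribed ellipsoids, and we give the analogous law at every higher order. The feedback controller enters this law only through the nominal path. We also treat uncertain initial positions under a condition on the first truncations, scalar Brownian motion, and fixed points of expectation propagation.

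## I. Introduction

A planner that works under a risk constraint needs the probability that a plan collides at some time in $[0,T]$. Summing instantaneous violation probabilities over a time grid counts one collision many times. A standard remedy, due to Patil, van den Berg and Alterovitz [2], conditions on survival. At each timestep it removes the Gaussian mass that is in collision, and fits a new Gaussian to the rest.

Frey, Steiner and How [1] tested two estimates built on this recursion, `dt_gauss` and `ival_gauss`, on a second-order car. They report that both approach incorrect values as the grid is refined, and they suspect the Gaussian approximation. This leaves a natural question: *what do these estimates converge to?*

We answer it for the linearized model on which the recursion runs. The position $p(t)\in\mathbb R^n$ has order $r\ge2$ and obeys

$$dp^{(r-1)}(t)=a(t)\,dt+G(t)\,dw(t),\qquad \Sigma\triangleq GG^\top. \tag{1}$$

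The case $r=2$ describes force noise. The system is safe at time $t$ if

$$y_j(t)\triangleq c_j(t)^\top p(t)-\beta_j(t)\le0,\qquad j=1,\dots,m.$$

**Assumption 1.** The process $w$ is a Brownian motion in a filtration for which $p$ and $a$ are progressively measurable. The triple $(p,a,w)$ is jointly Gaussian, and $\sup_t\mathbb E|a(t)|^2<\infty$. The function $G$ is deterministic and continuous. The functions $c_j,\beta_j$ are deterministic and $C^1$, with $|c_j|=1$.

The drift $a$ may depend on hidden states, an estimator and a controller, so LQG output feedback is included. Write $\mu_j(t)\triangleq-\mathbb Ey_j(t)$ for the nominal clearance. A plan is *nominally safe* if every $\mu_j$ is positive on $[0,T]$. Exact rates need one more condition.

**Assumption 2.** For each $t$, $\Sigma(t)$ is positive definite and the normals $c_j(t)$ span $\mathbb R^n$.

If the normals span only a fixed subspace, as with a single wall, one can take $p$ to be the component of position in that subspace.

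Under Assumption 1, with $p(0)$ known, both estimates tend to zero for every nominally safe plan. A fine enough grid therefore certifies such a plan at any risk tolerance, even if it collides with probability $0.99$. For $r=2$ and under Assumption 2, we prove that

$$\texttt{dt\_gauss}\;\sim\;\Big(\log\frac1\delta\Big)^{-2/3}\int_0^T\min\sum_{i=1}^n\ell_i^{-2/3}\,dt. \tag{2}$$

The minimum is over ellipsoids in the safe set centered at $\mathbb Ep(t)$, and the $\ell_i$ are their semi-axes in coordinates where $\Sigma(t)=I$. A decay this slow is easy to mistake for convergence to a positive number.

Section II reviews related work. Section III shows how the recursion pins the variance to the clearance, and Section IV derives the limits. Section V treats first-order noise and iterated moment matching, and Section VI gives examples. Proofs are in the Appendix.

## II. Related Work

### A. Recursive Truncation

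For one constraint, the recursion is the Mendell–Elston approximation to a normal orthant probability [3], applied in time order. The same step is used in constrained Kalman filtering [4], where it is a familiar warning that feeding the truncated estimate back reuses the constraint. In motion planning it was proposed as a conservative estimate [2]. The closest work to ours is the experiment in [1]. We know of no earlier determination of the fine-grid limit.

### B. Continuous-Time Methods

Schnoerr et al. [5] obtain moment equations for first-passage times by softening the constraint and then letting $\delta\to0$. They leave error estimates open. Milios et al. [6] keep the hard constraint and a finite timestep. We keep the hard constraint and take the limit. The estimate `ival_safe` of [1] and the bounds of Patil and Tanaka [7] do not use the recursion, so our results do not affect them.

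### C. Redundant Factors and Riccati Flows

Cunningham et al. [8] found that repeated factors make expectation propagation (EP) underestimate Gaussian probabilities. Opper et al. [9] observed that closely spaced constraints on a Gaussian process make the EP posterior too narrow. Proposition 5 proves a limiting form of this effect.

Our Lyapunov function is, up to a constant, the S-divergence of two covariance matrices [10]. Contraction of Riccati maps with a common observation model is classical [11]. Here the effective observations depend on the covariance itself, and the contraction comes from a complementarity condition.

## III. How the Gaussian Posterior Evolves in Time

### A. The Recursion

Let $t_k=k\delta$ range over $[0,T]$, and let $\varphi,\Phi$ be the standard normal density and distribution function. We maintain a Gaussian law $q$ for the whole process, starting from the true law. At time $t_k$, define

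$$d_j=-\mathbb E_qy_j(t_k),\quad s_j^2=\operatorname{Var}_qy_j(t_k),\quad \alpha_j=\frac{d_j}{s_j},\quad \lambda_j=\frac{\varphi(\alpha_j)}{\Phi(\alpha_j)},\quad \gamma_j=\lambda_j(\alpha_j+\lambda_j).$$

We add a subscript $k$ when needed. Following [2], the moment changes due to the separate truncations are added. For linear functionals $Z,Z'$ of the process, the update is

$$\begin{aligned}
\mathbb E^+Z&=\mathbb E_qZ-\sum_j\lambda_j\operatorname{Cov}_q(Z,y_j)/s_j,\\
\operatorname{Cov}^+(Z,Z')&=\operatorname{Cov}_q(Z,Z')-\sum_j\gamma_j\operatorname{Cov}_q(Z,y_j)\operatorname{Cov}_q(Z',y_j)/s_j^2 .
\end{aligned}\tag{3}$$

If $s_j=0$, we omit the $j$-th terms and set $\alpha_j=+\infty$ or $-\infty$ according as $d_j\ge0$ or $d_j<0$. Put

$$h_k=\sum_j\Phi(-\alpha_{kj}),\qquad g_k=\sum_j\gamma_{kj}.$$

The `dt_gauss` estimate and its additive form are

$$\hat F_\delta=1-\prod_k(1-h_k),\qquad H_\delta=\sum_kh_k .$$

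If $h_k\ge1$ or $g_k\ge1$, we say that the recursion *breaks down*, and set $\hat F_\delta=1$. Otherwise (3) reweights $q$ by a function of $y(t_k)$, so (1) still holds after $t_k$ with $w$ Brownian. For a Markov state this is the usual propagate-and-truncate algorithm.

Let $q_t$ be the law after all updates at times up to $t$. Let $d_j(t)$ and $s_j(t)$ be the clearance and standard deviation of $y_j(t)$ under $q_t$. As in [1, Appendix B], `ival_gauss` counts mass that is safe at the start of an interval and extrapolates out of the safe set:

$$\hat F^{\rm iv}_\delta=\sum_{t_k<T}q_{t_k}\Big(\max_jy_j(t_k)\le0<\max_j\big[y_j(t_k)+\delta\dot y_j(t_k)\big]\Big).$$

**Lemma 1.** *If consecutive updates take $q$ to $q'$ without breakdown, then for every linear functional $Z$,*

$$\prod_k(1-g_k)\operatorname{Var}_qZ\le\operatorname{Var}_{q'}Z\le\operatorname{Var}_qZ,\qquad |\mathbb E_{q'}Z-\mathbb E_qZ|^2\le\operatorname{Var}_qZ\sum_{k,j}\frac{\lambda_{kj}^2}{\gamma_{kj}},$$

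*where $k$ ranges over those updates.*

### B. The Variance Is Pinned to the Clearance

Set

$$L=2\log(1/\delta),\qquad \nu=\frac1{2r-1},\qquad \tau=L^{-\nu},\qquad \Gamma(I)=\sum_{t_k\in I}g_k .$$

Informally, truncation is negligible when $\alpha^2$ is well above $L$ and overwhelming when it is well below. It therefore holds the variance near $d^2/L$. Noise rebuilds that much variance in time of order $\tau$. Removing a fraction $\gamma$ of the variance is charged a risk of only about $\gamma/L$. The total charge is thus of order $1/(L\tau)=L^{\nu-1}$. The next lemma makes the upper bound precise.

**Lemma 2.** *Let Assumption 1 hold with all $\mu_j\ge\mu_*>0$, and put $v_0=\sum_j\operatorname{Var}y_j(0)$. Fix $\eta\in(0,1/10]$. Let $t_*=\delta^{\eta/2}$ if $v_0>0$, and $t_*=0$ otherwise. If $v_0$ and $\delta$ are small enough, the recursion does not break down, and:*

- *(a) $|d_j(t)-\mu_j(t)|\le\eta\mu_j(t)$ for all $t$;*
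- *(b) $Ls_j(t)^2\le(1+4\eta)\mu_j(t)^2$ for $t\ge t_*$;*
- *(c) $\Gamma(I)\le C(|I|/\tau+\log L)$ for every interval $I\subset[t_*,T]$;*
- *(d) $H_\delta\le\sum_{k,j}\gamma_{kj}/\alpha_{kj}^2\le C(v_0+L^{\nu-1})$;*
- *(e) $\hat F^{\rm iv}_\delta\le CL(t_*+\delta^{1-8\eta})$.*

*Parts (a) and (b) also hold just before each update. The constant $C$ depends only on the dimensions, $r$, $\mu_*$, and upper bounds for $T$, $G$, the $C^1$ norms of $c_j,\beta_j$, and the second moments of $a$ and the initial state. The smallness thresholds also depend on $\eta$.*

To go further we rescale. Let

$$u=t/\tau,\qquad \zeta=\sqrt L\,\big(p,\tau\dot p,\dots,\tau^{r-1}p^{(r-1)}\big),\qquad P=\operatorname{Cov}_{q_t}\zeta .$$

On $(\mathbb R^n)^r$, let $J(x_1,\dots,x_r)=(x_2,\dots,x_r,0)$ and $Bx=(0,\dots,0,x)$. Put $e_j=(c_j,0,\dots,0)$ and $Q=B\Sigma B^\top$. Since $L\tau^{2r-1}=1$,

$$d\zeta=J\zeta\,du+B\big(\tau^{1/2}a\,du+G\,d\tilde w\big), \tag{4}$$

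with $\tilde w$ Brownian in the time $u$. The drift, and with it the controller, now carries a vanishing coefficient.

## IV. The Fine-Grid Limit

### A. A Deterministic Collision Check

**Proposition 1.** *Let Assumption 1 hold and let $p(0)$ be deterministic.*

1. *If the plan is nominally safe, then $\hat F_\delta\le H_\delta=O(L^{\nu-1})$ and $\hat F^{\rm iv}_\delta\le\delta^{1-o(1)}$.*
2. *Suppose the normals span $\mathbb R^n$ at all times. Suppose that, for some $t^\circ\in(0,T)$, all $\mu_j$ are positive on $[0,t^\circ)$, and some $j$ has $\mu_j(t^\circ)=0$ and $\dot\mu_j(t^\circ)<0$. Then $\hat F_\delta\to1$.*

In both cases the limit of `dt_gauss` records only whether the nominal path collides.

### B. The Exact Rate

Put $k_r=1/\sin(\pi/2r)$, and define

$$\mathcal E(t)=\min\Big\{\operatorname{tr}X^{-\nu}\;:\;X\succ0,\ \ c_j^\top\Sigma^{1/2}X\Sigma^{1/2}c_j\le\mu_j^2\ \text{ for all }j\Big\}. \tag{5}$$

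The constraints say that the ellipsoid $\mathbb Ep(t)+\Sigma^{1/2}X^{1/2}\{|x|\le1\}$ is safe. The minimizer determines a stationary Kalman filter that observes only the walls touched by this ellipsoid.

**Lemma 3.** *Let Assumptions 1 and 2 hold for a nominally safe plan. For each $t$ there are $\bar P\succ0$ and $\rho_j\ge0$ such that*

$$J\bar P+\bar PJ^\top+Q=\sum_j\rho_j\bar Pe_je_j^\top\bar P,$$

*and $e_j^\top\bar Pe_j\le\mu_j^2$, with equality whenever $\rho_j>0$. Moreover,*

$$\operatorname{tr}(\bar P^{-1}Q)=\sum_j\rho_j\mu_j^2=\kappa(t)\triangleq k_r^{1+\nu}\mathcal E(t).$$

*The quantities $\bar P,\bar P^{-1},\rho_j$ are bounded uniformly in $t$, and $\kappa$ is continuous.*

The main result says that the recursion removes variance at the same rate as this filter.

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $p(0)$ be deterministic, and let the plan be nominally safe. As $\delta\to0$,*

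$$\hat F_\delta\sim H_\delta\sim k_r^{\frac{2r}{2r-1}}\Big(2\log\frac1\delta\Big)^{-\frac{2r-2}{2r-1}}\int_0^T\mathcal E(t)\,dt .$$

For $r=2$ we have $k_2=\sqrt2$, the powers of two cancel, and we obtain (2).

### C. An Uncertain Initial Position

If $p(0)$ is random, a vanishingly short initial period contains an unbounded number of truncations. Define the *frozen recursion* by applying (3) to the true law again and again, always with the variables $y_j(0)$. Write $q^0_k$ for its laws and $h^0_k$ for its step risks.

**Proposition 3.** *Let Assumption 1 hold. Suppose the frozen recursion does not break down and $\prod_k(1-h_k^0)>0$. Then $-\mathbb E_{q_k^0}y_j(t)$ converges uniformly in $t$ to a function $\mu_j^0(t)$. If every $\mu_j^0$ is positive on $[0,T]$, then*

$$\hat F_\delta\to1-\prod_{k\ge0}(1-h^0_k),\qquad \hat F_\delta^{\rm iv}\to0 .$$

*For $m=1$ and $\mu_1(0)>0$, the hypotheses in the second sentence always hold. In that case $\sum_kh_k^0\le\operatorname{Var}y_1(0)/\mu_1(0)^2$, with asymptotic equality as this ratio tends to zero.*

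The limit can now be positive, but its value depends only on the law of $y(0)$. No process noise, however large, changes it.

## V. Two Variations

### A. Noise That Acts Directly on Position

The collapse to zero depends on $r\ge2$, which is the separation between noise and constraints assumed in [1]. Without that separation, the limit can be nontrivial and still wrong.

**Proposition 4.** *Let $m=1$ and $y(t)=-\mu(t)+\sigma w(t)$, with $\sigma>0$, $\mu\in C^1$ and $\mu(0)>0$. Let $D$ solve $\dot D=\dot\mu+\sigma^2/D$ with $D(0)=\mu(0)$. Then*

$$\hat F_\delta\to1-\exp\Big(-\int_0^T\frac{\sigma^2}{D(t)^2}\,dt\Big).$$

### B. Iterating to a Fixed Point

The recursion matches each set of moments once. EP revisits them until they are consistent, and one might hope that this repairs the limit.

Index by $i$ the variables $y_j(t_k)$ of positive variance. An *EP fixed point* [8] consists of a Gaussian law $q$, a number $Z_\delta>0$, and factors $f_i$ that are exponentials of quadratics. They must satisfy two conditions:

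- $Z_\delta\,dq=\prod_if_i(y_i)\,d\mathbb P$, where $\mathbb P$ is the true law.
- If $q_i$ is the density of $y_i$ under $q$, then $\hat q_i=\mathbf 1_{\{y\le0\}}\,q_i/f_i$ has the same moments of orders $0,1,2$ as $q_i$.

The resulting risk estimate is $1-Z_\delta$.

**Proposition 5.** *Let Assumption 1 hold, with $\operatorname{Var}y_j(t)>0$ for some $j$ and $t$. Along any sequence of EP fixed points with $\delta\to0$, the estimate $1-Z_\delta$ tends to one.*

So for a nominally safe plan with known initial position, the single pass tends to zero and the fixed points tend to one.

## VI. Examples

These examples are closed-form consequences of the propositions. No simulations are reported.

**A corridor.** Let $d\dot p=\sigma\,dw$, starting from rest at the origin, with safe set $|p|\le\mu$. The true risk is at least $2\Phi(-\sqrt3\mu/(\sigma T^{3/2}))$, which is close to one for large $\sigma$. Yet

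$$\hat F_\delta\sim T\Big(\frac{\sigma}{\mu\log(1/\delta)}\Big)^{2/3}.$$

The same asymptotic formula holds if one wall is removed. It also holds under any linear feedback that keeps the nominal path at the origin. To halve its right side from $\delta=1/60$, one must reduce $\delta$ to about $10^{-5}$.

**Brownian motion.** In Proposition 4, take $\mu$ constant. Then $D^2=\mu^2+2\sigma^2t$, and

$$\hat F_\delta\to1-\big(1+2\sigma^2T/\mu^2\big)^{-1/2}.$$

The true risk is $2\Phi(-\mu/(\sigma\sqrt T))$. For large clearance, the limit replaces this Gaussian tail by $\sigma^2T/\mu^2$.

## VII. Conclusion

On a fine grid, repeated Gaussian truncation acts as a sensor that holds the position variance at a level set by the timestep. For a nominally safe plan of order at least two, the reported risk measures the activity of this sensor. It is not a consistent estimate of the collision probability, and refinement does not make it conservative. This supports the decision in [1] to avoid a Gaussian model of the surviving mass.

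The results are asymptotic, and we do not claim that the leading term is accurate at the rates used in [1]. They also assume that the half-spaces are fixed in advance. Half-spaces chosen from the current posterior, and nominal paths that only touch the boundary, remain to be studied.

## Appendix: Proofs of Stated Results

Constants $c,C>0$ may change from line to line and do not depend on $\delta$ or $\eta$. We take $\delta$ small depending on $\eta$. We use three elementary facts:

$$\max\{\Phi(-\alpha),\ \lambda^2/\gamma\}\le\gamma/\alpha^2\qquad(\alpha>0), \tag{6}$$

$$\varphi(\alpha)\le\gamma\le C\alpha\varphi(\alpha)\quad(\alpha\ge1),\qquad \lambda\sim\frac\gamma\alpha,\quad \Phi(-\alpha)\sim\frac{\gamma}{\alpha^2}\quad(\alpha\to\infty), \tag{7}$$

$$\lambda^2/\gamma\le-C\log\Phi(\alpha)\qquad(\alpha\in\mathbb R). \tag{8}$$

The first two follow from $\gamma=\alpha\lambda+\lambda^2$ and Mills' ratio. For (8), the ratio of $\lambda^2/\gamma$ to $-\log\Phi(\alpha)$ is continuous, and tends to $1$ at $+\infty$ and to $2$ at $-\infty$.

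### Lemma 1

*Proof.* At update $k$, put $v_{kj}=\operatorname{Cov}(Z,y_j)/s_j$, so that $v_{kj}^2$ is at most the current variance of $Z$. The update removes variance $\sum_j\gamma_{kj}v_{kj}^2$, which gives the first claim. It also shows that $\sum_{k,j}\gamma_{kj}v_{kj}^2\le\operatorname{Var}_qZ$. The total change of mean is $-\sum_{k,j}\lambda_{kj}v_{kj}$, and Cauchy–Schwarz gives the second claim. ∎

### Lemma 2

*Proof.* We first record the dynamics of $P$, valid until any breakdown. By Lemma 1, all variances are bounded by their true values. In particular $P\preceq CL\,I$. Between updates, (4) gives

$$\frac{dP}{du}=JP+PJ^\top+Q+E,\qquad \pm E\preceq C\tau^{1/2}(BB^\top+P). \tag{9}$$

Indeed, $E=\tau^{1/2}(BN+N^\top B^\top)$ with $N=\operatorname{Cov}_q(a,\zeta)$, and $N^\top N\preceq CP$ by Cauchy–Schwarz.

Put $z_j=e_j^\top Pe_j=Ls_j^2$. At an update,

$$P^+=P-\sum_j\gamma_jPe_je_j^\top P/z_j .$$

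For any $A\succ0$, Cauchy–Schwarz gives $z_j^2\le\big(e_j^\top P(P+A)^{-1}Pe_j\big)\big(z_j+e_j^\top Ae_j\big)$. Concavity of $\log\det$ then yields

$$\log\det(P^++A)-\log\det(P+A)\le-\sum_j\frac{\gamma_jz_j}{z_j+e_j^\top Ae_j}. \tag{10}$$

Now let

$$U_k=\sum_{i<k}\sum_j\frac{\gamma_{ij}}{\alpha_{ij}^2},\qquad U_*=\frac{\eta^2\mu_*^2}{1+\sup_{j,t}\operatorname{Var}y_j(t)} .$$

We induct on $k$. Suppose that $U_k\le U_*$, and that every update $i<k$ had $\alpha_{ij}\ge1$ and $g_i,h_i\le1/2$. Lemma 1 and (6) give (a) for every law produced so far.

*The variance barrier.* An update multiplies $s_j^2$ by at most $1-\gamma_j$. Between updates, $s_j^2$ changes by at most $C\delta$, because $y_j$ is Lipschitz in $L^2$. Put

$$b_i=s_{ij}^2-\frac{(1+\eta)^2\mu_j(t_i)^2}{(1-\eta)L}.$$

If $b_i\le0$, then $b_{i+1}\le C\delta$. If $b_i>0$, then $\alpha_{ij}^2<(1-\eta)L$, so $\gamma_{ij}\ge c\delta^{1-\eta}$ by (7). In that case

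$$b_{i+1}\le b_i-c\delta^{1-\eta}/L+C\delta\le b_i-\delta^{1-\eta/2}.$$

Hence $b_i\le\max\{v_0-i\delta^{1-\eta/2},\,C\delta\}$ for $i\le k$. We may assume $v_0\le1/2$. Since $(1+\eta)^2/(1-\eta)<1+4\eta$, this proves (b) up to time $t_k$. Together, (a) and (b) give

$$\alpha_{ij}^2\ge(1-6\eta)L\qquad(t_*\le t_i\le t_k). \tag{11}$$

If instead $t_k<t_*$, then $s_{kj}^2\le v_0+Ct_*$. In either case $\alpha_{kj}$ exceeds any prescribed constant once $v_0$ and $\delta$ are small. So update $k$ also has $\alpha_{kj}\ge1$ and $g_k,h_k\le1/2$.

*The variance removed.* Call a pair $(i,j)$ *active* if $\alpha_{ij}^2\le(1+\eta)L$. By (a) and (7),

$$z_j\ge(1-3\eta)\mu_j^2\ \text{ at active pairs},\qquad \sum_{\rm inactive}\gamma_{ij}\le C\sqrt L\,\delta^\eta=o(1). \tag{12}$$

Consider $V=\log\det(I+P)$, which lies in $[0,C\log L]$. By (9), $dV/du\le C$ between updates. By (10) and (12), no update increases $V$, and each active pair lowers it by at least $c\gamma_{ij}$. This proves (c) up to and including update $k$.

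*Closing the induction.* Telescoping the variance gives

$$\sum_{t_i<t_*}\gamma_{ij}s_{ij}^2\le\operatorname{Var}y_j(0)+Ct_* .$$

Since $\gamma/\alpha^2=\gamma s^2/d^2$, the updates before $t_*$ contribute at most $C(v_0+t_*)$ to $U_{k+1}$. By (c) and (11), the others contribute at most $C/(L\tau)$. Thus

$$U_{k+1}\le C(v_0+L^{\nu-1})\le U_* .$$

The induction is complete, and (a)–(d) follow.

*Part (e).* By Lemma 1 and (d), $\dot y_j(t_k)$ has bounded mean and variance under $q_{t_k}$. So $|\dot y_j|\le C\sqrt L$ outside an event of probability $\delta^3$. Outside this event, a crossing of constraint $j$ requires $y_j\in[-C\delta\sqrt L,0]$.

Each point of that interval is at distance $x\ge(1-2\eta)\mu_j$ from the mean. The density there is $(x/s_j)\varphi(x/s_j)/x$, which is at most $C$. For $t_k\ge t_*$, part (b) gives $(x/s_j)^2\ge(1-8\eta)L$, so the density is at most $C\sqrt L\,\delta^{1-8\eta}$. Summing over $j$ and $k$ proves (e). ∎

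### Proposition 1

*Proof.* Part 1 follows from Lemma 2(d) and (e), with $v_0=t_*=0$ and $\eta$ arbitrarily small.

For part 2, suppose that $\hat F_\delta$ stays away from one along a sequence $\delta\to0$. Then there is no breakdown. Since $\prod_j\Phi(\alpha_{kj})\ge1-h_k$, there is a constant $M$ such that

$$\sum_{k,j}-\log\Phi(\alpha_{kj})\le M. \tag{13}$$

Fix a small $\varepsilon>0$ and apply Lemma 2 on $[0,t^\circ-\varepsilon]$. Constants written $C_\varepsilon$ may depend on $\varepsilon$. Because the normals span, $\operatorname{tr}\operatorname{Cov}_{q_t}p(t)\le C_\varepsilon/L$ on this interval.

Let $\chi(t)=\operatorname{tr}\operatorname{Cov}_{q_t}(p(t),\dot p(t))$. Cauchy–Schwarz gives three bounds:

- $|\chi|\le C_\varepsilon L^{-1/2}$.
- Between updates, $|\dot\chi-\operatorname{tr}\operatorname{Cov}_{q_t}\dot p|\le C_\varepsilon L^{-1/2}$.
- Update $k$ changes $\chi$ by at most $C_\varepsilon g_kL^{-1/2}$.

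Lemma 2(c) gives $\sum g_k\le C_\varepsilon L^{1/3}$ on this interval. Hence

$$\int_0^{t^\circ-\varepsilon}\operatorname{tr}\operatorname{Cov}_{q_t}\dot p(t)\,dt\le C_\varepsilon L^{-1/6}.$$

We can therefore choose $t'=t'(\delta)\in[t^\circ-2\varepsilon,t^\circ-\varepsilon]$ so that the covariances of $p(t')$ and $\dot p(t')$ under $q_{t'}$ tend to zero.

For $t\in[t^\circ+\varepsilon,t^\circ+2\varepsilon]$, write

$$p(t)=p(t')+(t-t')\dot p(t')+\int_{t'}^t\big(\dot p(s)-\dot p(t')\big)\,ds .$$

The integral has true variance at most $C\varepsilon^3$, with $C$ independent of $\varepsilon$. So $\operatorname{Var}_{q_{t'}}y_j(t)\le C\varepsilon^3+o(1)$.

Now apply Lemma 1 twice. By (6) and Lemma 2(d), the updates up to $t'$ move the mean of $y_j(t)$ by $o(1)$. By (8) and (13), the later updates move it by at most $C\sqrt M\varepsilon^{3/2}+o(1)$. Transversality gives $\mu_j(t)\le-c\varepsilon$. Choosing $\varepsilon$ small, we get $d_{kj}<0$ at every grid time in $[t^\circ+\varepsilon,t^\circ+2\varepsilon]$, for all small $\delta$. Each such time contributes at least $\log2$ to (13), a contradiction. ∎

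### Lemma 3

*Proof.* First consider a scalar chain of $r$ integrators. Let $J_0$ be its shift matrix and $\mathbf b_1,\dots,\mathbf b_r$ the standard basis. By controllability and observability, the equation

$$J_0\Pi+\Pi J_0^\top+\mathbf b_r\mathbf b_r^\top=\Pi\mathbf b_1\mathbf b_1^\top\Pi$$

has a solution $\Pi\succ0$. The eigenvalues of $J_0-\Pi\mathbf b_1\mathbf b_1^\top$ are the left-half-plane roots of $z^{2r}+(-1)^r$. This is the classical Butterworth pattern [12]. Taking traces gives

$$\Pi_{11}=\sum_{i=1}^r\sin\frac{(2i-1)\pi}{2r}=k_r .$$

The feasible set in (5) is bounded by Assumption 2, and it contains a fixed multiple of $I$. The objective diverges at singular matrices. So a minimizer $X$ exists, and $cI\preceq X\preceq CI$ uniformly in $t$. A feasible matrix at time $t$, multiplied by $1-o(1)$, is feasible at nearby times. Hence $\mathcal E$ is continuous.

Put $\Omega=(X/k_r)^{-\nu}$. The gradient of the objective is $-\nu X^{-1-\nu}$, a negative multiple of $\Omega^{2r}$. The Karush–Kuhn–Tucker conditions therefore give $\rho_j\ge0$, vanishing at slack constraints, such that

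$$\Omega^{2r}=\sum_j\rho_j\Sigma^{1/2}c_jc_j^\top\Sigma^{1/2}.$$

Define $\bar P$ by its blocks,

$$\bar P_{il}=\Pi_{il}\,\Sigma^{1/2}\Omega^{\,i+l-2r-1}\Sigma^{1/2},\qquad 1\le i,l\le r .$$

This matrix is congruent to $\Pi\otimes I$, so it is positive definite. Block $(i,l)$ of the required Riccati equation is entry $(i,l)$ of the scalar equation, multiplied by $\Sigma^{1/2}\Omega^{i+l-2r}\Sigma^{1/2}$. Also $\bar P_{11}=\Sigma^{1/2}X\Sigma^{1/2}$, which gives the conditions on $e_j^\top\bar Pe_j$.

Multiply the Riccati equation by $\bar P^{-1}$ and take traces. Since $\operatorname{tr}J=0$,

$$\operatorname{tr}(\bar P^{-1}Q)=\sum_j\rho_j\mu_j^2=\operatorname{tr}(\Omega^{2r}X)=k_r^{1+\nu}\operatorname{tr}X^{-\nu}.$$

The uniform bounds follow from those on $X$, $\Sigma$ and $\mu_j$. ∎

### Proposition 2

*Proof.* Fix a small $\eta$. Lemma 2 applies with $t_*=0$. Partition $[\eta,T]$ into finitely many intervals, independent of $\delta$, on each of which $c_j,\mu_j,\Sigma,\kappa$ vary by at most $\eta$.

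Fix one such interval $I$. Its rescaled length $\ell=|I|/\tau$ satisfies $\log L=o(\ell)$, so $\Gamma(I)\le C\ell$. Take $\bar P$, $\rho_j$ and $\bar\kappa$ from Lemma 3 at the left endpoint of $I$. With these held fixed, the relations of Lemma 3 hold throughout $I$ up to errors $O(\eta)$.

*Step 1: $P$ is not too small.* Let $t\in I$. By (4), under $q_{t-\tau}$ the vector $\zeta(t)$ is a sum of three terms:

- a function of the past;
- an independent stochastic integral, whose covariance is at least $cI$ by controllability;
- a term with standard deviation $O(\tau^{1/2})$.

Its covariance is therefore at least $cI$. By Lemma 2(c), the updates in $(t-\tau,t]$ satisfy

$$\prod(1-g_k)\ge e^{-2\sum g_k}\ge L^{-C}.$$

Lemma 1 now gives

$$L^{-C}I\preceq P\preceq CL\,I. \tag{14}$$

*Step 2: balance of variance.* Put $f=\operatorname{tr}(P^{-1}Q)$. Since $BB^\top\preceq CQ$, equation (9) gives

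$$\frac d{du}\log\det P=f+O\big(\tau^{1/2}(1+f)\big). \tag{15}$$

At an update, $P^{-1/2}(P-P^+)P^{-1/2}$ is positive semidefinite with trace $g_k$. So $\log\det P$ drops by an amount between $g_k$ and $g_k/(1-g_k)$. By (11), $\max_kg_k\to0$. By (14), the net change of $\log\det P$ across $I$ is $O(\log L)$. It follows that

$$\int_If\,du\le C\ell,\qquad \Gamma(I)=\int_If\,du+o(\ell). \tag{16}$$

*Step 3: a Lyapunov function.* Let

$$S=2\log\det(P+\bar P)-\log\det P,\qquad W=(P+\bar P)^{-1},\qquad \bar z_j=e_j^\top\bar Pe_j .$$

By (14), $|S|\le C\log L$. Adding the Riccati equation for $\bar P$ to (9) gives

$$\frac{dP}{du}=J(P+\bar P)+(P+\bar P)J^\top+2Q-\sum_j\rho_j\bar Pe_je_j^\top\bar P+E+O(\eta).$$

Both $W$ and $\operatorname{tr}(WP)$ are bounded. Using $\operatorname{tr}J=0$ and (15), we obtain, between updates,

$$\frac{dS}{du}\le4\operatorname{tr}(WQ)-f-2\sum_j\rho_j\,e_j^\top\bar PW\bar Pe_j+C\eta(1+f). \tag{17}$$

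If $\rho_j>0$, then $\bar z_j=\mu_j^2+O(\eta)$. Cauchy–Schwarz and Lemma 2(b) then give

$$e_j^\top\bar PW\bar Pe_j\ge\frac{\bar z_j^2}{z_j+\bar z_j}\ge\frac{\mu_j^2}2-C\eta .$$

So the third term in (17) is at most $-\bar\kappa+C\eta$.

For the first term, use the identity

$$x^\top Wx=\min_{x_1+x_2=x}\big(x_1^\top P^{-1}x_1+x_2^\top\bar P^{-1}x_2\big).$$

It shows that $W\preceq\theta^2P^{-1}+(1-\theta)^2\bar P^{-1}$ for every $\theta$. Taking $\theta=\bar\kappa/(f+\bar\kappa)$ gives $\operatorname{tr}(WQ)\le f\bar\kappa/(f+\bar\kappa)+C\eta$. Thus

$$\frac{dS}{du}\le-\frac{(f-\bar\kappa)^2}{f+\bar\kappa}+C\eta(1+f). \tag{18}$$

At an update, (10) and Step 2 give

$$S^+-S\le\frac{g_k}{1-g_k}-\sum_j\gamma_{kj}\frac{2z_j}{z_j+\bar z_j}.$$

Always $\bar z_j\le\mu_j^2+C\eta$. By (12), every active pair therefore has $2z_j/(z_j+\bar z_j)\ge1-C\eta$. The inactive pairs have total weight $o(1)$. So the jumps of $S$ in $I$ sum to at most $C\eta\ell$.

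*Step 4: conclusion.* Integrate (18), add the jumps, and use (16). This gives

$$\int_I\frac{(f-\bar\kappa)^2}{f+\bar\kappa}\,du\le C\eta\ell .$$

Cauchy–Schwarz and (16) give $\int_I|f-\bar\kappa|\,du\le C\sqrt\eta\,\ell$. Hence $\tau\Gamma(I)=|I|\big(\bar\kappa+O(\sqrt\eta)\big)$. Sum over the intervals, and bound $\Gamma([0,\eta])$ by Lemma 2(c). We obtain

$$\tau\Gamma([0,T])=\int_0^T\kappa\,dt+O(\sqrt\eta).$$

By (11), active pairs have $\alpha^2=(1+O(\eta))L$. Then (7) and (12) give

$$LH_\delta=(1+O(\eta))\,\Gamma([0,T])+o(1).$$

Letting $\delta\to0$ and then $\eta\to0$ shows that $L\tau H_\delta\to\int_0^T\kappa\,dt$. Finally, $H_\delta-H_\delta^2/2\le\hat F_\delta\le H_\delta$. ∎

### Proposition 3

*Proof.* By hypothesis and (8), $\sum\lambda^2/\gamma$ is finite in the frozen recursion. By Lemma 1, the means of $y_j(t)$ are uniformly Cauchy, and the second moments of $a$ and of the state stay bounded. The limits $\mu_j^0$ are continuous, so they exceed some $2\mu_*>0$. Since $h_k^0\to0$ and the clearances are bounded, the frozen variances $(s^0_{kj})^2$ tend to zero.

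Fix $M$. As $\delta\to0$, $y_j(t_k)\to y_j(0)$ in $L^2$ for $k\le M$. So the first $M$ updates converge to the frozen ones, and the resulting means of $y_j(t)$ converge uniformly in $t$. This includes a constraint with $\operatorname{Var}y_j(0)=0$: its clearance tends to $\mu_j^0(0)>0$, so its terms in (3) vanish in the limit.

Take $M$ large and then $\delta$ small. The law after $M$ updates satisfies the hypotheses of Lemma 2 on $[t_M,T]$, with $\eta=1/10$ and constants independent of $M$ and $\delta$. Therefore

$$\limsup_{\delta\to0}\sum_{k\ge M}h_k\le C\sum_j(s^0_{Mj})^2 .$$

Letting $M\to\infty$ gives the limit of $\hat F_\delta$.

Each of the first $M$ terms of $\hat F^{\rm iv}_\delta$ tends to zero, because the limiting law of $y_j$ has no atom at zero. Lemma 2(e) controls the remaining terms.

Now let $m=1$ and $\mu_1(0)>0$, and write $d_k,s_k,\alpha_k$ for the frozen values. There is no breakdown, since $\gamma<1$ and $\Phi(-\alpha)<1$. The clearance $d_k$ increases, so

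$$\sum_kh_k^0\le\sum_k\frac{\gamma_ks_k^2}{d_k^2}\le\frac{s_0^2}{d_0^2}.$$

Lemma 1 and (6) give $d_k\le d_0(1+\alpha_0^{-2})$. Also $\alpha_k\ge\alpha_0$ and $\sum_k\gamma_ks_k^2=s_0^2$. Asymptotic equality as $\alpha_0\to\infty$ follows from (7). ∎

### Proposition 4

*Proof.* The solution $D$ stays positive, because $\dot D>0$ whenever $D$ is small. Choose $0<b_1<b_2$ so that the range of $D$ lies in $(b_1,b_2)$. Stop the recursion when $d_k$ first leaves $[b_1,b_2]$. We have

$$s_{k+1}^2=(1-\gamma_k)s_k^2+\sigma^2\delta,\qquad d_{k+1}=d_k+s_k\lambda_k+\mu(t_{k+1})-\mu(t_k).$$

We claim that $s_k^2\le2b_2^2/L+\sigma^2\delta$. If this holds at step $k$, then $\alpha_k\ge c\sqrt L$. If also $s_k^2>2b_2^2/L$, then $\alpha_k^2<L/2$. In that case $\gamma_ks_k^2\ge c\delta^{1/2}/L>\sigma^2\delta$, so the variance decreases. The claim follows by induction.

By (7), uniformly in $k$,

$$s_k\lambda_k=(1+o(1))\frac{\gamma_ks_k^2}{d_k},\qquad h_k=(1+o(1))\frac{\gamma_ks_k^2}{d_k^2},\qquad \sum_{i<k}\gamma_is_i^2=\sigma^2t_k+O(1/L).$$

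Hence $|d_l-d_k|\le C(|t_l-t_k|+1/L)$. The stopped paths thus have uniformly convergent subsequences. The measures with mass $\gamma_ks_k^2$ at $t_k$ converge to $\sigma^2dt$, so each limit solves the equation for $D$ up to the limiting stopping time. By uniqueness it equals $D$, and no stop occurs for small $\delta$. Consequently $\sum_kh_k\to\int_0^T\sigma^2D^{-2}\,dt$ and $\max_kh_k\to0$. ∎

### Proposition 5

*Proof.* We use the standard free-energy form of the EP normalizer. Since $\log f_i$ is quadratic, moment matching gives

$$\mathrm{KL}(\hat q_i\|q_i)=-\mathbb E_{\hat q_i}\log f_i=-\mathbb E_q\log f_i .$$

Also $\mathrm{KL}(q\|\mathbb P)=\sum_i\mathbb E_q\log f_i-\log Z_\delta$. Because $\hat q_i$ is supported on $\{y\le0\}$, we have $\mathrm{KL}(\hat q_i\|q_i)\ge-\log q(y_i\le0)$. Therefore

$$-\log Z_\delta=\mathrm{KL}(q\|\mathbb P)+\sum_i\mathrm{KL}(\hat q_i\|q_i)\ge\mathrm{KL}(q\|\mathbb P)+\sum_iq(y_i>0).$$

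Suppose $-\log Z_\delta\le M$ along a subsequence. By continuity, some $y_j$ has true variance bounded below on a time interval. At each grid time in that interval, its marginal under $q$ is a Gaussian whose divergence from the true marginal is at most $M$. Such a Gaussian has bounded mean and variance bounded below, so $q(y_i>0)\ge c(M)>0$. The number of these grid times tends to infinity, which contradicts the displayed inequality. ∎
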